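# The Limits of Collapse in Self-Expressive Deep Subspace Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-expressive deep subspace clustering learns an embedding in which each point is a linear combination of the others, in the hope that the embedded data will form a union of subspaces. Haeffele, You and Vidal showed that, for the usual regularizers and normalizations, the optimal embedding is degenerate. Here we ask how far this conclusion extends among entrywise convex regularizers. Under their normalizations a collapsed embedding is optimal for every such regularizer, and for the standard ones it remains optimal after whitening. Our main result is that the conclusion nevertheless fails in general. For all $k,r\ge2$ we construct a smooth, strongly convex, entrywise penalty, arbitrarily close to the squared Frobenius norm, whose whitened unit-norm global minimizers are exactly the unions of $k$ orthogonal, evenly filled, $r$-dimensional subspaces. The affinity graph has one connected component per subspace, and with a Lipschitz encoder these components are the true clusters of data on disjoint manifolds. We also show that such a preference must be weak in high dimension: for a broad class of penalties, an embedding with no clusters comes within a factor $1+O(r^{-1/3})$ of the loss of a union of subspaces.

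## 1 Introduction and Background

Subspace clustering seeks to partition a dataset into groups that each lie in a low-dimensional linear subspace. Many methods do so by writing each point in terms of the remaining ones. Given $Z\in\mathbb R^{d\times N}$, they minimize over $C\in\mathbb R^{N\times N}$ the loss

$$F(Z,C)=\tfrac12\|Z-ZC\|_F^2+\lambda\theta(C),\tag{1}$$

where $\lambda>0$, and then cluster the affinity graph with weights $|C_{ij}|+|C_{ji}|$. Common regularizers include the $\ell_1$ norm (Elhamifar & Vidal, 2013), the squared Frobenius norm (Lu et al., 2012) and the elastic net (You et al., 2016). Each applies one convex function to every entry of $C$.

### 1.1 Learning the Embedding

For data $X$ on non-linear manifolds, Self-Expressive Deep Subspace Clustering (SEDSC) sets $Z=\Phi_E(X)$ and trains the encoder $\Phi_E$ jointly with $C$ (Ji et al., 2017). Haeffele et al. (2021) asked what geometry $F$ promotes when the encoder can produce any $Z$. Under Dataset or Channel Normalization, their Theorem 1 yields a rank-one minimizer for any $\theta$ for which the minimum is attained. Under Instance Normalization, with the $\ell_1$ norm and exact self-expression, every optimal point is a copy of another up to sign.

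Later work adds a term that spreads out the embedding. The PRO-DSC model of Meng et al. (2025), extended by Meng et al. (2026), uses a log-determinant and has full-rank solutions for suitable parameters. Its union-of-subspaces guarantee, however, assumes that the off-block part of $Z^\top Z$ has vanishing inner product with $(I-C)(I-C)^\top$, a condition the authors support empirically. The block-diagonal guarantee of Mrabah et al. (2026) assumes that the embedding already lies in independent subspaces. Orthogonal subspaces provably optimize the coding rate reduction of Yu et al. (2020), but that objective is given the class labels.

These results leave open whether the collapse can be proved for all entrywise convex regularizers, or whether one of them can create a union of subspaces without being given a partition.

### 1.2 Paper Contributions

We first extend the negative results to every entrywise convex penalty under Instance Normalization, and to the standard penalties under whitening (Proposition 1). We then construct a penalty for which every global minimizer is exactly a union of subspaces of prescribed number and dimension (Theorem 1). This covers the PRO-DSC objective with unit-norm features and our regularizer, with no assumption on the solution. To our knowledge it is the first guarantee of this kind. Finally, we show that the construction recovers clusters (Theorem 3), and we bound the margin that any comparable penalty can achieve (Theorem 4).

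The main step identifies the minimizers of a polynomial energy on the sphere (Theorem 2). Designing a potential to have a prescribed ground state was studied for finite configurations by Cohn & Kumar (2009), and Bilyk et al. (2019) give general results on minimizing measures. Our target generalizes Lenz's configuration of orthogonal circles (Erdős, 1960). The proof follows the pattern of the stability method in extremal graph theory (Simonovits, 1968).

**Notation.** Throughout, $k,r\ge2$, $d=kr$ and $N=kn$. We write $Z_i$ for column $i$ of $Z$, $t_{ij}=\langle Z_i,Z_j\rangle$, and $S=ZZ^\top/N$. Let $\sigma$ be the uniform probability measure on $\mathbb S^{r-1}$. Let $T_s$ be one coordinate of a uniform point of $\mathbb S^{s-1}$, and put

$$\kappa_s(\ell)=\mathbb E\,T_s^{2\ell}=\prod_{i=0}^{\ell-1}\frac{2i+1}{2i+s}.$$

A probability measure on the unit sphere of a subspace is an **$m$-design** if it integrates every even polynomial of degree at most $2m$ as the uniform measure does. A list of points is an $m$-design if its empirical measure is. Designs span their subspace, and they become uniformly distributed, up to sign, as $m\to\infty$.

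## 2 Theoretical Analysis

A **penalty** is an even convex function $\phi:\mathbb R\to[0,\infty)$ with $\phi(0)=0$. We denote its convex conjugate by $\psi$. We study the problem

$$\min_{Z,C}\ F(Z,C)+g(Z)\quad\text{s.t.}\quad\|Z_i\|=1\ \ \forall i,\quad\operatorname{diag}(C)=0,\qquad\text{with }\ \theta(C)=\frac1n\sum_{i\ne j}\phi(nC_{ij}).\tag{2}$$

The factors of $n$ only fix a scale, so that one $\phi$ can serve for all sample sizes.

We call $g$ a **whitening term of strength $\omega$** if $g(Z)\ge\omega N\|S-I/d\|_F^2$ for all feasible $Z$, and $g(Z)=0$ when $S=I/d$. The hard constraint $S=I/d$ has every strength. For $\zeta,\alpha>0$, the log-determinant term

$$g(Z)=\zeta N\big[d\log(1+\alpha/d)-\log\det(I+\alpha S)\big]$$

has strength $\zeta\alpha^2/(2(1+\alpha)^2)$. This follows from $\operatorname{tr}S=1$ and the strong concavity of $\log(1+\alpha s)$ on $[0,1]$. All remaining proofs are in Section 4.

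### 2.1 Standard Penalties Collapse to Lines

We begin with the extent to which the negative results can be strengthened.

**Proposition 1.** *Let $\phi$ be any penalty and let $\lambda>0$.*

1. *If $g=0$, then (2) has a global minimizer with all points on one line.*
2. *Let $g$ be the hard whitening constraint, let $N/d\ge2$ be an integer, and suppose $\phi(c)/c^2$ is non-increasing for $c>0$. Then (2) has a global minimizer with $N/d$ points on each of $d$ orthogonal lines. If $\phi$ is strictly convex, $\phi(c)/c^2$ is strictly decreasing, and this minimizer has $C\neq0$, then every optimal $Z$ has this form.*

The first claim of part 2 covers all three regularizers above, and the second covers the elastic net. In these solutions each group is a single point up to sign. The affinity graph has at least $d$ components, however many clusters are wanted.

### 2.2 A Convex Penalty That Produces a Union of Subspaces

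One might expect the condition on $\phi(c)/c^2$ to be an artifact of the proof. Our main result shows that it cannot be dropped.

**Theorem 1.** *Fix $k,r\ge2$, $\eta\in(0,1)$ and $m_0\ge2$. There exist $m\ge m_0$, $n_0$, $\lambda_0>0$ and a smooth penalty $\phi$ with $|r\phi''-1|\le\eta$ on $\mathbb R$ such that the following holds. For all $n\ge n_0$ and $\lambda\in(0,\lambda_0]$ there is $a>0$ such that, for every whitening term of strength $\omega\ge\lambda d$, the minimum in (2) is attained, and $(Z,C)$ is a global minimizer if and only if:*

1. *there are mutually orthogonal $r$-dimensional subspaces $V_1,\dots,V_k$, each containing $n$ columns of $Z$, and these columns form an $m$-design in it;*
2. *$C_{ij}=\psi'(at_{ij})/n$ for all $i\ne j$.*

*At every global minimizer, the connected components of the affinity graph are exactly these $k$ groups of columns.*

The subspaces are exact at finite $N$ and positive $\lambda$, although the regularizer depends only on the histogram of the entries of $C$.

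To describe the penalty, let $L$ be a large integer and put $\ell_j=8^j$, $m=8^L$ and $\beta=1/(2k)$. Define

$$f_L=w_m+\sum_{j=1}^Lh_j,\qquad w_m(t)=1-(1-t^2)^m,\qquad h_j(t)=\beta\,2^{-j}\frac{t^{2\ell_j}}{\kappa_r(\ell_j)}.\tag{3}$$

Then $\phi$ is the conjugate of

$$\psi(s)=A\big(s^2/2-\varepsilon\chi(s)f_L(s)\big),\tag{4}$$

where $\chi$ is a smooth, even, compactly supported function equal to $1$ on $[-2,2]$, $\varepsilon>0$ is small, and $A\approx r$. By duality, the loss is controlled by $-\sum_{i\ne j}\psi(at_{ij})$. Whitening offsets the quadratic part of this sum, which leaves the following problem.

**Theorem 2.** *For every sufficiently large $L$ there is $\delta>0$ such that, whenever $|a-1|\le\delta$, the probability measures on $\mathbb S^{d-1}$ that minimize*

$$\iint f_L(a\langle x,y\rangle)\,d\mu(x)\,d\mu(y)$$

*are exactly the measures $\frac1k\sum_{b=1}^k\nu_b$, where the $\nu_b$ are $m$-designs in mutually orthogonal $r$-dimensional subspaces.*

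The term $w_m$ charges nearly the same price for every pair that is not almost orthogonal, so it favors as many orthogonal groups as possible. The terms $h_j$ make groups of dimension below $r$ prohibitively expensive. At most $k$ groups then fit in $\mathbb R^d$. Our proof uses compactness, so it does not say how large $L$ must be.

### 2.3 Recovering the Clusters

When $Z$ is a free variable, nothing determines which data point goes to which subspace. A Lipschitz bound on the encoder is enough to settle this.

**Theorem 3.** *Let $P_1,\dots,P_k$ be atomless probability measures on $\mathbb R^{d_x}$ with compact, connected, pairwise disjoint supports. Let $X$ consist of the first $n$ points of an i.i.d. sequence from each. Take $\phi,\lambda,g$ as in Theorem 1, and restrict (2) to $Z=\Phi_E(X)$ with $\Phi_E$ $K$-Lipschitz.*

*For every sufficiently large constant $K$, almost surely for all large $n$, the minimum is attained and every global minimizer has the form in Theorem 1, with the $k$ groups equal to the true clusters. If each $P_b$ is the image of $\sigma$ under a bi-Lipschitz map, the same holds after adding the loss $\|X-\Phi_D(ZC)\|_F^2$ and also minimizing over $K$-Lipschitz decoders $\Phi_D$.*

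Simpler methods can also cluster such data. The theorem shows that the SEDSC objective itself can linearize and separate the manifolds at every global optimum.

### 2.4 The Margin Vanishes in High Dimension

We next ask how strongly a penalty can prefer a union of subspaces. It is convenient to pass to the large-sample loss. Let $u,u'$ be independent samples from a probability space, let $z(u)$ be a unit vector, and let $c(u',u)$ be a square-integrable kernel. Define

$$\bar F(z,c)=\tfrac12\mathbb E_u\big\|z(u)-k\,\mathbb E_{u'}[c(u',u)z(u')]\big\|^2+\lambda k\,\mathbb E\,\phi(c(u',u)).$$

For uniform $u\in\{1,\dots,N\}$ and $c=nC$, this equals $F/N$. Let $\bar F_{\rm UoS}$ be its infimum over $c$ when $z$ is uniform on the unit spheres of $k$ orthogonal $r$-dimensional subspaces. Least-squares coefficients then have size $\sqrt r$, so we measure penalties on that scale.

**Theorem 4.** *Let $q$ be a prime power, $r=q(q^2+q+1)$ and $0<\lambda\le1$. Let $\phi(c)=\phi_0(c/\sqrt r)$, where $\phi_0$ is a $\Lambda^{-1}$-strongly convex penalty with $\phi_0(c)\le\Lambda(1+c^2)$. Then there is a unit-norm embedding $z$ with $\mathbb E\,zz^\top=I/d$, and a symmetric kernel $c$, such that*

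$$\bar F(z,c)\le\big(1+K_\Lambda r^{-1/3}\big)\bar F_{\rm UoS},$$

*where $K_\Lambda$ depends only on $\Lambda$. The affinity $|c|$ has constant degree, and its second normalized eigenvalue is at most $1/(q+1)$.*

An affinity with $k$ components has the eigenvalue $1$ with multiplicity $k$, whereas this one has no sparse cut at all. The theorem applies with $\Lambda=2$ to the elastic net $\phi_0(c)=|c|+c^2$, and to the penalty of Theorem 1 when $\eta\le1/2$. So in high dimension, a loss close to that of a union of subspaces is no evidence of cluster structure.

## 3 Conclusions

The degeneracy found by Haeffele et al. (2021) extends to all entrywise convex penalties under their normalizations, and to the standard penalties under whitening. It does not extend to all such penalties under whitening, since an arbitrarily small perturbation of the Frobenius penalty makes every global minimizer an exact union of subspaces. Our example concerns global optima with equal cluster sizes, and we make no claim that it is easy to train. Finding the smallest polynomial degree that achieves the conclusion of Theorem 2 remains open.

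## 4 Proofs of Results in Main Paper

We write $I_h(\mu)=\iint h(\langle x,y\rangle)\,d\mu(x)\,d\mu(y)$.

### 4.1 Proof of Proposition 1

We start with a duality bound that is used throughout.

**Lemma 1.** *For every feasible $(Z,C)$ and every $a\in\mathbb R$,*

$$F(Z,C)\ge N\Big(\lambda a-\frac{\lambda^2a^2}2\Big)-\frac\lambda n\sum_{i\ne j}\psi(at_{ij}).$$

*Equality holds if and only if $Z-ZC=\lambda aZ$ and $at_{ij}\in\partial\phi(nC_{ij})$ for all $i\ne j$.*

*Proof.* Expanding $\|Z_i-ZC_i-\lambda aZ_i\|^2\ge0$ gives

$$\tfrac12\|Z_i-ZC_i\|^2\ge\lambda a-\tfrac12\lambda^2a^2-\lambda a\sum_{j\ne i}t_{ij}C_{ji}.$$

Add the Fenchel–Young inequalities $\frac\lambda n\phi(nC_{ji})\ge\lambda at_{ij}C_{ji}-\frac\lambda n\psi(at_{ij})$ and sum. The equality conditions are those of these two inequalities. ∎

*Proof of Proposition 1.* Put $M=N$ in part 1 and $M=N/d$ in part 2. Let $c_*$ minimize

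$$\tfrac12\big(1-(M-1)c/n\big)^2+\lambda(M-1)\phi(c)/n,$$

and define $a$ by $\lambda a=1-(M-1)c_*/n$. Then $a\in\partial\phi(c_*)$. Take $M$ copies of each of $N/M$ orthonormal vectors, with $C_{ij}=c_*t_{ij}/n$ for $i\ne j$. This pair attains equality in Lemma 1. It therefore suffices to show that every feasible $Z$ satisfies

$$\sum_{j\ne i}\psi(at_{ij})\le(M-1)\psi(a)\quad\text{for all } i.$$

In part 1 this holds because $\psi$ is even and convex. In part 2 we have $\phi(tc)\ge t^2\phi(c)$ for $0<|t|\le1$, so

$$\psi(at)=\sup_c\,[at^2c-\phi(tc)]\le t^2\psi(a).\tag{5}$$

Also $\psi(0)=0$, and whitening gives $\sum_{j\ne i}t_{ij}^2=M-1$. The bound follows.

Under the strict hypotheses $c_*\ne0$, so $\psi(a)=ac_*-\phi(c_*)>0$. For $0<|t|<1$ the supremum in (5) is attained, since $|at|<|a|$ and $a\in\partial\phi(c_*)$. If it is attained at $0$, then (5) is strict because $\psi(a)>0$. Otherwise (5) is strict because $\phi(tc)>t^2\phi(c)$. Thus every minimizer has all $t_{ij}\in\{0,\pm1\}$, and whitening forces $N/d$ points on each of $d$ orthogonal lines. ∎

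### 4.2 Proof of Theorem 1

We use Theorem 2, which is proved independently in Section 4.3. Fix $L$ large enough for that theorem and for $m\ge m_0$, and take its $\delta$ to be at most $1/4$.

**The penalty.** In (4), choose $A$ so that $\mathbb E[T_r\psi'(T_r)]=1$. As $\varepsilon\to0$ we have $A\to r$ and $\psi''\to r$ uniformly. Fix $\varepsilon>0$ so small that $A\le5r/4$ and $|r/\psi''-1|\le\eta$. Then $\phi=\psi^*$ is a smooth penalty, and $\phi''=1/\psi''(\phi')$ satisfies the stated bound.

The function $a\mapsto\mathbb E[T_r\psi'(aT_r)]$ is continuous and strictly increasing. So for $n\ge n_0$ and $\lambda\le\lambda_0$, with $n_0$ large and $\lambda_0\le1/4$ small, there is $a\in[1-\delta,1+\delta]$ with

$$\mathbb E[T_r\psi'(aT_r)]-\psi'(a)/n=1-\lambda a.\tag{6}$$

**The lower bound.** Let $\mu_Z$ be the empirical measure of the columns, and let $\tilde f(t)=f_L(at)$. Since $\operatorname{tr}S=1$,

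$$\sum_{i,j}t_{ij}^2=N^2\big(1/d+\|S-I/d\|_F^2\big).$$

The diagonal terms $\psi(at_{ii})=\psi(a)$ are constant. Hence Lemma 1 gives, for a number $F_0$ independent of $(Z,C)$,

$$F+g\ \ge\ F_0+N\Big(\omega-\frac{\lambda kAa^2}2\Big)\|S-I/d\|_F^2+\lambda kNA\varepsilon\,I_{\tilde f}(\mu_Z).\tag{7}$$

The middle term is non-negative because $Aa^2\le2r$ and $\omega\ge\lambda kr$. Thus

$$F+g\ge F_0+\lambda kNA\varepsilon\min_\mu I_{\tilde f}(\mu).$$

By Theorem 2 and Lemma 1, equality here requires conditions 1 and 2 of the theorem.

**Attainment.** Suppose those conditions hold. Then $S=I/d$ and $g=0$. On the sphere of the subspace containing $Z_i$, the map $y\mapsto\psi'(a\langle Z_i,y\rangle)y$ is an even polynomial of degree at most $2m$. On the other subspaces it vanishes. The design property and rotational symmetry give

$$\frac1n\sum_j\psi'(at_{ij})Z_j=\mathbb E[T_r\psi'(aT_r)]\,Z_i.$$

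Removing the term $j=i$ and using (6), we get $ZC=(1-\lambda a)Z$. So equality holds in Lemma 1, and the lower bound is attained.

Such pairs exist once $n_0$ is large. Indeed, for every $n\ge c_r(2m)^{r-1}$, with $c_r$ depending only on $r$, there are $n$ points on $\mathbb S^{r-1}$ that average all polynomials of degree at most $2m$ exactly (Bondarenko et al., 2013).

**Connectivity.** Since $\psi'$ is odd and strictly increasing, for $i\ne j$ we have $C_{ij}\ne0$ exactly when $t_{ij}\ne0$. So no edge joins different groups. If the group in $V_b$ were disconnected, it would lie in $E\cup E^\perp$ for a proper non-zero subspace $E\subset V_b$. With $\Pi_E$ the orthogonal projection, the quartic $\|\Pi_Ex\|^2\|x-\Pi_Ex\|^2$ would vanish on the group. Its mean on the sphere of $V_b$ is positive, which contradicts the design property. ∎

### 4.3 Proof of Theorem 2

We recall the Funk–Hecke formula. If $h$ is an even polynomial of degree at most $2m$, the kernel $h(\langle x,y\rangle)$ acts on the degree-$i$ spherical harmonics of $\mathbb S^{r-1}$ as a scalar $\hat h(i)$. For a probability measure $\nu$ on that sphere,

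$$I_h(\nu)=\mathbb E\,h(T_r)+\sum_{i=2,4,\dots,2m}\hat h(i)\sum_Y\Big(\int Y\,d\nu\Big)^2,$$

where $Y$ runs over an orthonormal basis of the harmonics of degree $i$. Call $h$ **$m$-positive** if $\hat h(i)>0$ for $i=0,2,\dots,2m$. In that case $I_h(\nu)\ge\mathbb E\,h(T_r)>0$, with equality exactly for $m$-designs.

It is classical that $t^{2\ell}$ is $\ell$-positive in every dimension $s\ge2$. In particular, $I_{t^{2\ell}}\ge\kappa_s(\ell)$ on $\mathbb S^{s-1}$, which also holds trivially for $s=1$. We will use the estimate

$$\frac{\kappa_{r-1}(\ell)}{\kappa_r(\ell)}=\prod_{i=0}^{\ell-1}\frac{2i+r}{2i+r-1}\ge\prod_{i=0}^{\ell-1}\sqrt{\frac{2i+r+1}{2i+r-1}}\ge\sqrt{\frac\ell r}.\tag{8}$$

**Lemma 2.** *If $\beta^22^L>r$, then $f_L$ is $m$-positive.*

*Proof.* Degree $0$ is clear. Fix $i\in\{2,4,\dots,2m\}$, and let $\gamma>0$ and $\gamma'$ be the degree-$i$ eigenvalues of $t^{2m}$ and $(1-t^2)^m$. For $u$ uniform on the unit sphere of $x^\perp$,

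$$\kappa_{r-1}(m)\,(1-\langle x,y\rangle^2)^m=\mathbb E_u\langle u,y\rangle^{2m}.$$

Integrating against a non-zero harmonic $Y(y)$ of degree $i$ gives $\kappa_{r-1}(m)\gamma'Y(x)=\gamma\,\mathbb E_uY(u)$. Choosing $x$ to maximize $|Y|$ shows that $|\gamma'|\le\gamma/\kappa_{r-1}(m)$. The terms $h_j$ with $j<L$ have non-negative eigenvalues. So by (8),

$$\hat f_L(i)\ge\frac{\gamma}{\kappa_{r-1}(m)}\Big(\beta2^{-L}\sqrt{8^L/r}-1\Big)>0.\qquad∎$$

*Proof of Theorem 2.* For each large $L$, choose $\delta$ so that whenever $|a-1|\le\delta$, the polynomial $\tilde f(t)=f_L(at)$ is $m$-positive and $e=\tilde f-f_L$ satisfies $|e''|\le1/m$ on $[-1,1]$. As $e(0)=e'(0)=0$, we also have $|e'|\le1/m$ and $|e(t)|\le t^2/(2m)$ there.

Every measure of the stated form has energy $I^*=\mathbb E\tilde f(T_r)/k$, and a minimizer exists by compactness. So it suffices to show that every minimizer has that form. Suppose instead that for infinitely many $L$ there are an admissible $a$ and a minimizer $\mu_L$ of another form. Pass to a subsequence with $\mu_L\to\mu$ weakly. Constants $K_1,K_2,\dots$ below do not depend on $L$.

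**Step 1: A pointwise inequality.** The potential $\int\tilde f(\langle x,y\rangle)\,d\mu_L(y)$ is at least $I_{\tilde f}(\mu_L)$ everywhere, since otherwise moving a little mass to $x$ would lower the energy. Its $\mu_L$-average is $I_{\tilde f}(\mu_L)$, so it equals this value on the support. As $I_{\tilde f}(\mu_L)\le I^*$ and $\mathbb Ef_L(T_r)\le1+\beta$,

$$\int w_m(\langle x,y\rangle)\,d\mu_L(y)+\sum_{j\le L}H_{L,j}(x)\le\frac{1+\beta}k+\frac1m\qquad(x\in\operatorname{supp}\mu_L),\tag{9}$$

where $H_{L,j}(x)=\int h_j(\langle x,y\rangle)\,d\mu_L(y)$.

Let $\mathcal K$ be the set of all subsequential limits of points $x_L\in\operatorname{supp}\mu_L$. It contains $\operatorname{supp}\mu$. Put

$$W(x)=\mu\{y:\langle x,y\rangle\ne0\},\qquad H_j(x)=\int h_j(\langle x,y\rangle)\,d\mu(y).$$

The functions $w_m$ increase with $m$ to the indicator of $t\ne0$. In (9), replace $w_m$ by a fixed $w_{m'}$, keep only the terms $j\le J$, and let $L\to\infty$. Then letting $m',J\to\infty$ gives

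$$W(x)+\sum_{j\ge1}H_j(x)\le\frac{1+\beta}k\qquad(x\in\mathcal K).\tag{10}$$

**Step 2: The limit is a union of subspaces.** Let $E$ be a subspace of dimension $r-1$. By (8),

$$I_{h_j}(\mu)\ge\mu(E)^2\,\beta\,2^{j/2}/\sqrt r.$$

By (10), the sum of these energies over $j$ is finite. Hence every subspace of dimension below $r$ is $\mu$-null.

Next, let $E$ be any subspace of positive mass, and let $V\subset E$ be a subspace of positive mass and least dimension. Then $\dim V\ge r$. For $y\notin V^\perp$, the proper subspace $V\cap y^\perp$ is null. Fubini's theorem gives $\int_VW\,d\mu=\mu(V)(1-\mu(V^\perp))$, so by (10),

$$\mu(V^\perp)\ge1-(1+\beta)/k.$$

The common orthogonal complement of at most $k-1$ such subspaces therefore has mass at least

$$p=1-\frac{(k-1)(1+\beta)}k=\frac{k+1}{2k^2}>0.$$

We can thus choose such subspaces $V_1,\dots,V_k$ in turn, each orthogonal to the previous ones. Since $d=kr$, each has dimension exactly $r$. Each is then the common orthogonal complement of the others, so $p_b:=\mu(V_b)\ge p$.

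If $x$ has a non-zero projection on two of these subspaces, then $W(x)\ge2p>(1+\beta)/k$. Hence $\mathcal K\subset\bigcup_bV_b$. Write $\mu=\sum_bp_b\nu_b$, with $\nu_b$ a probability measure on the sphere of $V_b$. Integrating (10) gives

$$\frac{1+\beta}k\ge\sum_bp_b^2\Big(1+\sum_jI_{h_j}(\nu_b)\Big)\ge(1+\beta)\sum_bp_b^2\ge\frac{1+\beta}k.$$

So $p_b=1/k$, and each $\nu_b$ is a design of every order. It therefore agrees with the uniform measure on sets that are symmetric under $x\mapsto-x$. In particular, $W=1/k$ and $H_j=\beta2^{-j}/k$ on $\mathcal K$.

For large $L$, the support of $\mu_L$ splits into compact pieces $\mathcal A_1,\dots,\mathcal A_k$, with $\mathcal A_b$ within distance $o(1)$ of $V_b$ and $\mu_L|_{\mathcal A_b}\to\nu_b/k$. Call two support points a *cross pair* if they lie in different pieces. For $x\in\mathcal A_b$, put

$$Q_L(x)=\int_{y\notin\mathcal A_b}w_m(\langle x,y\rangle)\,d\mu_L(y).$$

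Along any convergent sequence $x_L\in\mathcal A_b$, the part of the first integral in (9) taken over $\mathcal A_b$ has lower limit at least $1/k$. Also $H_{L,j}(x_L)\to\beta2^{-j}/k$ for each fixed $j$. By compactness, (9) gives for every $J$

$$\limsup_L\ \sup_{\operatorname{supp}\mu_L}\Big(Q_L+\sum_{J<j\le L}H_{L,j}\Big)\le\frac{\beta2^{-J}}k.$$

Since $\ell_j\le m$ for $j\le L$, and $\ell_j/m\to0$ for fixed $j$, we conclude that

$$Q_L=o(1)\quad\text{and}\quad\sum_{j\le L}\ell_jH_{L,j}=o(m),\quad\text{uniformly on }\operatorname{supp}\mu_L.\tag{11}$$

**Step 3: Every cross pair satisfies $|\langle x,y\rangle|\le K_1m^{-1/2}$.** If $|t|>m^{-1/2}$, then $w_m(t)\ge1/2$. So by (11), for each support point, the points that form a cross pair with it and have absolute inner product above $m^{-1/2}$ have mass $o(1)$, uniformly.

Take an orthonormal basis $v_1,\dots,v_d$ with each $v_i$ in some $V_{b(i)}$. By Step 2, the points of $\mathcal A_{b(i)}$ within $1/(10d)$ of $\pm v_i$ have mass bounded away from zero. Given a cross pair $(x,y)$, choose $u_1,\dots,u_d$ in turn from these sets, each time avoiding at most $d+1$ sets of mass $o(1)$. This ensures that every cross pair among $x,y,u_1,\dots,u_d$, except possibly $(x,y)$, has absolute inner product at most $m^{-1/2}$.

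Let $U=[u_1,\dots,u_d]$ and $G=U^\top U$. Let $G_0$ be the block-diagonal part of $G$, with blocks given by $b(i)$. Both matrices are within $1/5$ of $I$ in operator norm, and $G-G_0=O(m^{-1/2})$. Hence $G^{-1}=G_0^{-1}+O(m^{-1/2})$. Up to errors $O(m^{-1/2})$, the bounded vectors $U^\top x$ and $U^\top y$ are supported on different blocks. Therefore

$$\langle x,y\rangle=(U^\top x)^\top G^{-1}(U^\top y)=O(m^{-1/2}).$$

Since $w_m(t)\ge1-\exp(-mt^2)$, it follows that for some constant $c_1>0$ and all large $L$,

$$\tilde f(\langle x,y\rangle)\ge c_1m\langle x,y\rangle^2\quad\text{for every cross pair}.\tag{12}$$

**Step 4: Flattening the pieces costs little.** Let $\Gamma$ be the integral of $\langle x,y\rangle^2$ over cross pairs, with respect to $\mu_L\otimes\mu_L$. The matrix

$$R_b=\int_{y\notin\mathcal A_b}yy^\top d\mu_L(y)$$

converges to $(I-\Pi_{V_b})/d$. Let $\tilde V_b$ be the span of the eigenvectors for its $r$ smallest eigenvalues. For large $L$, the other eigenvalues are at least $1/(2d)$. For $x\in\mathcal A_b$, the distance $\xi(x)$ from $x$ to $\tilde V_b$ thus satisfies $\xi(x)^2\le2d\,x^\top R_bx$. This gives

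$$\xi(x)^2\le2dK_1^2/m,\qquad\int\xi^2\,d\mu_L\le2d\,\Gamma.\tag{13}$$

Let $\bar x$ be the normalized projection of $x$ onto $\tilde V_b$. For $x,y\in\mathcal A_b$, put $t=\langle x,y\rangle$ and $\bar t=\langle\bar x,\bar y\rangle$. Then $t$ differs from $\bar t\sqrt{(1-\xi(x)^2)(1-\xi(y)^2)}$ by at most $\xi(x)\xi(y)$. Hence

$$|t-\bar t|\le\Delta:=2\big(\xi(x)^2+\xi(y)^2\big)\le K_2/m.$$

We bound the resulting change in each term of $\tilde f$. First, $|w_m'|\le2\sqrt m$ and $|e'|\le1$ on $[-1,1]$. Second, for $\ell\le m$,

$$\bar t^{\,2\ell}-t^{2\ell}\le2\ell\Delta\,(|t|+\Delta)^{2\ell-1}.$$

If $|t|\ge1/2$, the last factor is at most $2t^{2\ell}(1+2\Delta)^{2m}\le2\exp(4K_2)\,t^{2\ell}$. If $|t|<1/2$, it is at most $(3/4)^{2\ell-1}$ for large $L$. The series $\sum_j\ell_j(3/4)^{2\ell_j-1}/\kappa_r(\ell_j)$ converges, because $1/\kappa_r(\ell)$ grows polynomially in $\ell$. Altogether,

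$$\tilde f(\bar t)-\tilde f(t)\le K_3\big(\xi(x)^2+\xi(y)^2\big)\Big(\sqrt m+\sum_{j\le L}\ell_jh_j(t)\Big).$$

Integrate over pairs in a common piece. By symmetry in $x$ and $y$, (11) and (13), the total increase in their energy is at most $o(m)\int\xi^2d\mu_L\le o(m)\,\Gamma$.

**Step 5: The pieces were already flat.** Let $\bar\nu_b$ be the law of $\bar x$ when $x\sim\mu_L$ is conditioned on $\mathcal A_b$. It is supported on the sphere of an $r$-dimensional subspace. Combining Step 4, (12) and the $m$-positivity of $\tilde f$, we get for large $L$

$$I^*\ge I_{\tilde f}(\mu_L)\ge\sum_b\mu_L(\mathcal A_b)^2I_{\tilde f}(\bar\nu_b)+\frac{c_1m}2\Gamma\ge I^*+\frac{c_1m}2\Gamma.$$

Hence $\Gamma=0$, every piece has mass $1/k$, and every $\bar\nu_b$ is an $m$-design. By (13), $\mathcal A_b\subset\tilde V_b$. Designs span their subspaces, so $\Gamma=0$ makes the $\tilde V_b$ mutually orthogonal. Thus $\mu_L$ has the stated form, which is a contradiction. ∎

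### 4.4 Proof of Theorem 3

We first correct an approximate design to an exact one. The use of a topological argument for this purpose follows Bondarenko et al. (2013).

**Lemma 3.** *There is a weakly open neighborhood $\mathcal U$ of $\sigma$ such that every $\nu\in\mathcal U$ is carried to an $m$-design by a $2$-bi-Lipschitz map of $\mathbb S^{r-1}$ to itself.*

*Proof.* Let $(Y_i)$ be a basis of the harmonics of degrees $2,4,\dots,2m$. For a coefficient vector $s$, let $\Psi_s(x)$ be the normalization of $x+\sum_is_i\nabla Y_i(x)$, where the gradients are spherical. This map is $2$-bi-Lipschitz for small $s$.

Put $D_\nu(s)=(\int Y_i\circ\Psi_s\,d\nu)_i$. Then $D_\sigma(0)=0$, and the Jacobian of $D_\sigma$ at $0$ is the positive definite matrix $(\int\langle\nabla Y_i,\nabla Y_j\rangle\,d\sigma)_{ij}$. So $\langle D_\sigma(s),s\rangle>0$ on the boundary of a small ball. As $\nu\to\sigma$ weakly, $D_\nu\to D_\sigma$ uniformly on that ball. The same inequality therefore holds for all $\nu$ near $\sigma$, and Brouwer's theorem gives a zero of $D_\nu$ in the ball. ∎

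*Proof of Theorem 3.* We first find a Lipschitz map carrying $P_b$ into $\mathcal U$. Choose $y_1,\dots,y_J\in\mathbb S^{r-1}$ whose empirical measure is in $\mathcal U$. Since $P_b$ is atomless, there are $J$ disjoint compact sets with masses as close to $1/J$ as we wish. Take a Lipschitz real function equal to $j$ on the $j$th set, and compose it with a Lipschitz curve on the sphere that visits $y_j$ at time $j$.

Almost surely, for all large $n$, this fixed map also carries the empirical measure of cluster $b$ into $\mathcal U$. Apply Lemma 3, and place the $k$ resulting designs in orthogonal subspaces. The supports are a positive distance apart, so this encoder has a Lipschitz constant on the sample that is bounded by a deterministic constant independent of $n$. Kirszbraun's theorem extends it to $\mathbb R^{d_x}$. For large $K$, the restricted problem therefore attains the unrestricted minimum, and all its minimizers are described by Theorem 1.

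Almost surely, for large $n$, each cluster is $1/(4K)$-dense in its connected support. Any two of its points are then joined by a chain of sample points with steps at most $1/K$. Unit vectors in different subspaces are $\sqrt2$ apart, so a $K$-Lipschitz minimizer maps each cluster into a single subspace. Each subspace contains exactly $n$ points, so the groups are the clusters.

In the bi-Lipschitz case, use the inverse of the given map as the first map. The encoder is then bi-Lipschitz on the sample, uniformly in $n$. Since $ZC=(1-\lambda a)Z$ and $\lambda a\le1/2$, Kirszbraun's theorem gives a decoder with bounded Lipschitz constant and zero reconstruction loss. Adding that loss leaves the minimum value unchanged, and the preceding argument applies. ∎

### 4.5 Proof of Theorem 4

**The union of subspaces.** Let $\psi_0=\phi_0^*$. Its derivative is $\Lambda$-Lipschitz, and $s^2/(4\Lambda)-\Lambda\le\psi_0(s)\le\Lambda s^2/2$. Put $G_s=\sqrt s\,T_s$, which has unit variance, and define

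$$\mathcal E_s(a)=\lambda a-\tfrac12\lambda^2a^2-\lambda\,\mathbb E\,\psi_0(aG_s).$$

The proof of Lemma 1 gives $\bar F_{\rm UoS}\ge\mathcal E_r(a)$ for every $a$. In particular, $\bar F_{\rm UoS}\ge\lambda/(2(1+\Lambda))$.

A standard Gaussian $G$ can be written as $\rho G_s$, where $\rho\ge0$ is independent of $G_s$ and $s\rho^2$ is chi-squared with $s$ degrees of freedom. We have

$$2(1-\mathbb E\rho)=\mathbb E(\rho-1)^2\le\mathbb E(\rho^2-1)^2=2/s.$$

A first-order Taylor expansion at $aG_s$ then gives $|\mathbb E\psi_0(aG)-\mathbb E\psi_0(aG_s)|\le2\Lambda a^2/s$. Hence

$$\mathcal E_q(a)\le\bar F_{\rm UoS}+4\lambda\Lambda a^2/q.\tag{14}$$

**A small building block.** Choose $a>0$ with $\mathbb E[G_q\psi_0'(aG_q)]=1-\lambda a$. Since $s\psi_0'(s)\ge\psi_0(s)$, we get $a\ge a^2/(4\Lambda)-\Lambda$, so $a\le5\Lambda$.

Let $y,y'$ be independent and uniform on the unit spheres of $k$ orthogonal $q$-dimensional subspaces of $\mathbb R^{kq}$. Put $b(y,y')=\psi_0'(a\sqrt q\langle y,y'\rangle)$. Symmetry and the Fenchel–Young equality give

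$$k\,\mathbb E_{y'}[b(y,y')y']=\frac{1-\lambda a}{\sqrt q}\,y,\qquad\tfrac12\lambda^2a^2+\lambda k\,\mathbb E\phi_0(b)=\mathcal E_q(a).\tag{15}$$

As $b$ vanishes across subspaces, we also have $k\,\mathbb E\phi_0(2b)\le\Lambda(1+4\Lambda^2a^2)$.

**The embedding.** We use supports that overlap in a single block, as in the Steiner frames of Fickus et al. (2012). A projective plane of order $q$ has $v=q^2+q+1$ points and $v$ lines. Each line has $q+1$ points, each point is on $q+1$ lines, and two distinct lines meet in exactly one point.

Let $u$ consist of a uniform line $\ell$ and independent copies $(y_p)_{p\in\ell}$ of $y$. Let $z(u)\in(\mathbb R^{kq})^v=\mathbb R^d$ have block $y_p/\sqrt{q+1}$ for $p\in\ell$, and zero blocks elsewhere. Then $\|z\|=1$, and $\mathbb E\,zz^\top=I/d$ because $y$ is centered and isotropic.

Put $\gamma=\sqrt v/q\in[1,1+1/q]$. Define $c(u',u)=\gamma\sqrt r\,b(y_p,y_p')$ if $\ell\ne\ell'$ meet at $p$, and $c=0$ if $\ell=\ell'$.

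**The loss.** For each $p\in\ell$, the line $\ell'$ meets $\ell$ exactly at $p$ with probability $q/v$. The other blocks of $z(u')$ then average to zero. By (15),

$$k\,\mathbb E_{u'}[c(u',u)z(u')]=\frac qv\,\gamma\sqrt{r/q}\,(1-\lambda a)z(u)=(1-\lambda a)z(u).$$

Convexity gives $\phi_0(\gamma b)\le\phi_0(b)+(\gamma-1)\phi_0(2b)$. Therefore

$$\bar F(z,c)\le\mathcal E_q(a)+\lambda\Lambda(1+4\Lambda^2a^2)/q.$$

The claimed bound follows from (14), the lower bound on $\bar F_{\rm UoS}$, $a\le5\Lambda$ and $r\le2q^3$.

**The affinity.** By symmetry, the kernel $B=|b|/\mathbb E|b|$ has all row means equal to $1$, so it is a contraction on $L^2$. Thus $|c|$ has constant degree, and its normalized kernel is $\frac v{v-1}\mathbf 1_{\ell\ne\ell'}B(y_p,y_p')$.

For a mean-zero function $h(u)$, put $h_\ell=\mathbb E[h\mid\ell]$ and $h_{\ell,p}=\mathbb E[h\mid\ell,y_p]-h_\ell$. For fixed $\ell$, the functions $h_{\ell,p}$ are projections of $h$ onto mutually orthogonal spaces. Hence $\sum_\ell\sum_{p\in\ell}\|h_{\ell,p}\|^2\le v\|h\|^2$. Also $\sum_{\ell\ne\ell'}h_\ell h_{\ell'}=-\sum_\ell h_\ell^2\le0$. Writing $p$ for the common point of $\ell$ and $\ell'$, the quadratic form of the normalized kernel at $h$ is

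$$\frac1{v(v-1)}\sum_{\ell\ne\ell'}\big(h_\ell h_{\ell'}+\langle h_{\ell,p},Bh_{\ell',p}\rangle\big)\le\frac q{v(v-1)}\sum_\ell\sum_{p\in\ell}\|h_{\ell,p}\|^2\le\frac{\|h\|^2}{q+1}.$$

This is the stated bound on the second eigenvalue. ∎
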